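\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[mathscr]{euscript}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\fcm}{f_{\rm cm}}
\newcommand{\dmin}{d_{\min}}

\begin{document}

\title{A Short Proof of the Completely Monotone Representation of the Symbol Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rajan and Tepedelenlio\u{g}lu showed that, for a finite constellation of rank $N^*\geq 2$ in additive white Gaussian noise, the symbol error rate of the minimum distance detector is $\rho^p$ times a completely monotone function of the signal to noise ratio $\rho$, where $p\geq N^*/2-1$. Their theorem adds that the representing function of this factor vanishes below a threshold set by the minimum distance $\dmin$. A short proof is given here, without polyhedral decompositions or spherical coordinates. One rescaling of a Gaussian integral determines the signs of all the derivatives. The same step, applied to the slack in the union bound, yields the representing function and its threshold. For noise variance $1/\rho$ per real dimension the threshold is $\dmin^2/8$. This corrects the originally stated value $\dmin^2/4$, which belongs to variance $1/(2\rho)$.
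\end{abstract}

\section{Introduction}
The way in which the symbol error rate (SER) varies with the signal to noise ratio (SNR) matters both in power allocation and in the study of fading. The most convenient case is that of a completely monotone (c.m.) SER. Such an SER is a positive mixture of exponentials, so that its average over a fading channel is governed by the Laplace transform of the channel gain \cite{trz}. The known results for general constellations in additive white Gaussian noise (AWGN) are recalled first.

Craig \cite{craig} used polar coordinates to write the SER of a planar constellation as an angular integral of exponentials. Loyka, Kostina and Gagnon \cite{lkg10} proved that the SER is convex in dimensions one and two, and convex at high SNR in any dimension. Rajan and Tepedelenlio\u{g}lu \cite[Theorem~1]{rt} then showed that the SER of every constellation is a power of the SNR times a c.m.\ function. Subsequently, the convexity results were sharpened in \cite{lkg13} by means of spherical coordinates, and were extended to star-shaped (``center-convex'') decision regions. Dulek \cite{dulek} found a companion representation for the probability of correct decision.\footnote{Statements and constants quoted from \cite{rt} are those of the arXiv text, and have not been compared with the journal version. The description of \cite{dulek} follows its abstract.}

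The proof in \cite{rt} computes the mixture. Unbounded Voronoi regions are truncated, space is cut into simplicial cones over the facets, and each cone is integrated in hyperspherical coordinates. The integrations are then reordered, and the exponent is lowered by one through a criterion of Koumandos and Pedersen \cite{kp}.

In this work, the theorem is proved without computing the mixture. The only geometric fact needed is that an error persists when the noise vector is lengthened, which is the center-convexity of \cite{lkg13}. After a linear substitution, this fact becomes the list of inequalities that define complete monotonicity. The amount by which the union bound overcounts errors has the same persistence. It follows that the mixture for the SER lies below the mixture for the union bound, which is explicit, and the remaining assertions of the theorem can be read off. A factor of two in the threshold stated in \cite{rt} is also corrected.

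Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:model} fixes the model. The theorem is stated and discussed in Section~\ref{sec:main}. Section~\ref{sec:app} gives a consequence for fading channels, and Section~\ref{sec:concl} concludes. The proof occupies Appendices~\ref{app:lem} and~\ref{app:thm}.

Throughout, vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{E}$ denotes expectation. The centered Gaussian law with covariance $\vect{C}$ is $\mathcal{N}(\vect{0},\vect{C})$, and $\Q(x):=(2\pi)^{-1/2}\int_x^\infty e^{-t^2/2}\D t$.

\section{Mathematical Preliminaries}
\label{sec:prelim}
\subsection{Complete Monotonicity}
A smooth function $f$ on $(0,\infty)$ is c.m.\ if $(-1)^kf^{(k)}\geq0$ for $k=0,1,2,\ldots$. The powers $\rho^{-c}$ with $c\geq0$ are c.m., and by the Leibniz rule so is a product of two c.m.\ functions. Bernstein's theorem \cite[Theorem~1.4]{ssv} states that $f$ is c.m.\ if and only if
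\begin{equation}
f(\rho)=\int_{[0,\infty)}e^{-\rho u}\,\nu(\mathrm{d}u),\qquad\rho>0,
\end{equation}
for a non-negative measure $\nu$, and that $\nu$ is unique. When $\nu(\mathrm{d}u)=\mu(u)\D u$, the density $\mu$ is called the \emph{representing function} of $f$, as in \cite{rt}.

\subsection{The Gaussian $\Q$-Function}
For $a>0$, let $q_{a,0}(u):=\sqrt a/(2\pi u\sqrt{u-a})$ if $u>a$, and $q_{a,0}(u):=0$ otherwise. For $p>0$, let $q_{a,p}$ be the convolution on $[0,\infty)$ of $q_{a,0}$ with $u^{p-1}/\Gamma(p)$. Each $q_{a,p}$ is non-negative and vanishes on $[0,a]$, and
\begin{equation}
\label{eq:Q}
\rho^{-p}\,\Q\bigl(\sqrt{2a\rho}\bigr)=\int_0^\infty e^{-\rho u}q_{a,p}(u)\D u,\qquad p\geq0.
\end{equation}
For $p=0$ this is a form of Craig's formula \cite{craig}. It holds because both sides tend to zero as $\rho\to\infty$, and both have derivative $-\frac12\sqrt{a/(\pi\rho)}\,e^{-a\rho}$. The case $p>0$ follows since $u^{p-1}/\Gamma(p)$ has Laplace transform $\rho^{-p}$.

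\section{System Model}
\label{sec:model}
Let $\mathscr{S}=\{\vect{s}_1,\ldots,\vect{s}_M\}\subset\re^N$ consist of distinct points, with prior probabilities $w_1,\ldots,w_M$. Write $d_{ij}:=\|\vect{s}_i-\vect{s}_j\|$ and $\dmin:=\min_{i\neq j}d_{ij}$. The receiver observes
\begin{equation}
\label{eq:model}
\vect{y}=\vect{s}+\vect{z},\qquad\vect{z}\sim\mathcal{N}(\vect{0},\rho^{-1}\vect{I}),
\end{equation}
where $\vect{z}$ is independent of the symbol $\vect{s}\in\mathscr{S}$. It outputs the point of $\mathscr{S}$ nearest to $\vect{y}$, ties having probability zero.

If $\vect{s}_i$ is sent and the noise equals $\vect{x}$, the number of points strictly closer to $\vect{y}$ than $\vect{s}_i$ is
\begin{equation}
\label{eq:m}
m_i(\vect{x}):=\#\bigl\{j\neq i:\ 2(\vect{s}_j-\vect{s}_i)^{\rm T}\vect{x}>d_{ij}^2\bigr\}.
\end{equation}
The SER and its union bound are therefore
\begin{align}
\Pe(\rho)&=\sum_iw_i\,\E{\min\{m_i(\vect{z}),1\}},\label{eq:Pe}\\
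U(\rho)&=\sum_iw_i\,\E{m_i(\vect{z})}=\sum_iw_i\sum_{j\neq i}\Q\bigl(d_{ij}\sqrt\rho/2\bigr).\label{eq:U}
\end{align}
By \eqref{eq:Q}, for $p\geq0$ the representing function of $\rho^{-p}U(\rho)$ is
\begin{equation}
\label{eq:muU}
\mu_U:=\sum_iw_i\sum_{j\neq i}q_{d_{ij}^2/8,\,p}\,,
\end{equation}
which vanishes on $[0,\dmin^2/8]$.

Following \cite{rt}, the rank $N^*$ of $[\vect{s}_1,\ldots,\vect{s}_M]$ is called the \emph{reduced dimension}. The counts \eqref{eq:m} depend on the noise only through its orthogonal projection on the span of $\mathscr{S}$. In an orthonormal basis of that span, the projection is $\mathcal{N}(\vect{0},\rho^{-1}\vect{I})$ in $\re^{N^*}$, and the distances $d_{ij}$ are unchanged. Hence one may assume that $N=N^*$.

\section{Symbol Error Rates of Multi-Dimensional Constellations}
\label{sec:main}
\subsection{Real Constellations Under AWGN}
A function $h$ on $\re^n$ is called \emph{radially non-decreasing} if $h(t\vect{x})\geq h(\vect{x})$ for all $\vect{x}$ and all $t\geq1$. The proof rests on one property of such functions.

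\begin{lem}
\label{lem:scale}
Let $n\geq2$, let $h:\re^n\to[0,\infty)$ be bounded, measurable and radially non-decreasing, and let $\vect{z}\sim\mathcal{N}(\vect{0},\rho^{-1}\vect{I})$ in $\re^n$. Then $\rho^{-p}\,\E{h(\vect{z})}$ is c.m.\ in $\rho$ for every $p\geq n/2-1$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}

Two applications of the lemma give \cite[Theorem~1]{rt}, with its threshold corrected and with an additional upper bound on the representing function.

\begin{theorem}
\label{thm:main}
Let $\mathscr{S}\subset\re^N$ be a finite constellation with reduced dimension $N^*\geq2$ and arbitrary priors, and let $p\geq N^*/2-1$. The SER of the minimum distance detector on the channel \eqref{eq:model} satisfies
\begin{equation}
\label{eq:main}
\Pe(\rho)=\rho^p\fcm(\rho),\qquad\rho>0,
\end{equation}
where $\fcm$ is c.m. Moreover, $\fcm$ has a representing function $\mu$ with $0\leq\mu\leq\mu_U$. In particular, $\mu(u)=0$ for $u<\dmin^2/8$.
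\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

The proof uses no description of the Voronoi regions, so unbounded regions need no separate treatment. For comparison, the argument of \cite{rt} could also be shortened by replacing its cones with the radial integration of \cite{lkg13}. That route would still require spherical coordinates and an integration by parts. To obtain a representing function rather than a measure, it would also require a proof that the fraction of a sphere lying outside a Voronoi region is absolutely continuous in the radius. None of these steps occurs here. In exchange, $\mu$ is supplied by Bernstein's theorem, and is bounded rather than computed.

The threshold is stated as $\dmin^2/4$ in \cite{rt}, for the same channel \eqref{eq:model}. The difference arises in \cite[Appendix~B]{rt}, where the substitution $u=r^2/2$ turns the range $r\geq\overline r$ into $u\geq\overline r^2$ instead of $u\geq\overline r^2/2$. The next result shows that the correction cannot be avoided.

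\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that $w_i>0$ and $d_{ij}=\dmin$ for some $i\neq j$. If $\mu=0$ almost everywhere on $[0,c)$, then $c\leq\dmin^2/8$.
\end{theorem}
\begin{IEEEproof}
For $\rho\geq1$,
\[
w_i\,\Q\bigl(\dmin\sqrt\rho/2\bigr)\leq\Pe(\rho)=\rho^p\int_c^\infty e^{-\rho u}\mu(u)\D u\leq\rho^pe^{-c(\rho-1)}\fcm(1).
\]
Take logarithms, divide by $\rho$, and let $\rho\to\infty$. Since $\ln\Q(x)\sim-x^2/2$, the result is $-\dmin^2/8\leq-c$.
\end{IEEEproof}

The value $\dmin^2/4$ is recovered when the noise variance is $1/(2\rho)$ per real dimension. The SER is then $\Pe(2\rho)$, and the representing function in Theorem~\ref{thm:main} becomes $2^{p-1}\mu(u/2)$, which vanishes for $u<\dmin^2/4$.

\subsection{Extension to Compound Gaussian Noise}
As in \cite{rt}, let the noise be $\sqrt W\vect{z}$, where $W>0$ is independent of $\vect{z}$ and of the symbol, and its law does not depend on $\rho$. The reduction to $N=N^*$ is unchanged. The SER equals $\E{h(\vect{z})}$ with
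\[
h(\vect{x}):=\sum_iw_i\,\mathbb{E}_W\bigl[\min\{m_i(\sqrt W\vect{x}),1\}\bigr].
\]
This function is bounded and measurable, and it is radially non-decreasing because each $m_i$ is (see Appendix~\ref{app:thm}). Lemma~\ref{lem:scale} thus gives \eqref{eq:main} with $\fcm$ c.m., for $N^*\geq2$ and $p\geq N^*/2-1$. No threshold is asserted for this noise.

\subsection{Extension to Complex Constellations}
Separating real and imaginary parts preserves distances. It also turns white circularly symmetric Gaussian noise of variance $2/\rho$ per complex dimension into the noise of \eqref{eq:model}. Theorem~\ref{thm:main} therefore applies to a complex constellation whose span over the reals has dimension $N^*\geq2$.

\section{Applications}
\label{sec:app}
The bound $\mu\leq\mu_U$ adds an upper estimate to the comparison of fading channels in \cite{rt}. Let $N^*=2$ and $p=0$. Let the positive channel gains $X_1,X_2$ be Laplace transform ordered, meaning that
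\[
\Delta(t):=\E{e^{-tX_1}}-\E{e^{-tX_2}}\geq0\qquad\text{for all }t>0.
\]
Multiplying $0\leq\mu(u)\leq\mu_U(u)$ by $\Delta(\rho u)$ and integrating over $u$ gives
\begin{equation}
0\leq\E{\Pe(\rho X_1)}-\E{\Pe(\rho X_2)}\leq\E{U(\rho X_1)}-\E{U(\rho X_2)},\qquad\rho>0.
\end{equation}
The first inequality is the one in \cite{rt}. The second shows that, for a constellation of rank two, the better channel lowers the average SER by no more than it lowers the average union bound.

\section{Conclusions}
\label{sec:concl}
For finite constellations with $N^*\geq2$ under AWGN and minimum distance detection, the representation of Rajan and Tepedelenlio\u{g}lu follows from one scaling lemma. Applied to the error event, the lemma gives complete monotonicity. Applied to the overcount of the union bound, it gives the representing function and its threshold, which is $\dmin^2/8$ for noise variance $1/\rho$.

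\appendices
\section{Proof of Lemma~\ref{lem:scale}}
\label{app:lem}
For $k=0,1,2,\ldots$, put
\[
J_k(\rho):=\int_{\re^n}h(\vect{x})\left(\frac{\|\vect{x}\|^2}{2}\right)^{k}e^{-\rho\|\vect{x}\|^2/2}\D\vect{x}\ \geq0.
\]
Since $h$ is bounded, dominated convergence gives $J_k'=-J_{k+1}$. The substitution $\vect{x}=\vect{v}/\sqrt\rho$ yields
\[
\rho^{k+n/2}J_k(\rho)=\int_{\re^n}h\!\left(\frac{\vect{v}}{\sqrt\rho}\right)\left(\frac{\|\vect{v}\|^2}{2}\right)^{k}e^{-\|\vect{v}\|^2/2}\D\vect{v}.
\]
The right side is non-increasing in $\rho$, because $h$ is radially non-decreasing. Differentiating the left side therefore gives $\rho J_{k+1}\geq(k+n/2)J_k$. By the Leibniz rule,\footnote{This step is the familiar link between the ``strong complete monotonicity'' of a function $J$ in the sense of \cite{tww} and the complete monotonicity of $\rho J(\rho)$; see also \cite{kp}. No result of those papers is needed.}
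\[
(-1)^{k+1}(\rho J_0)^{(k+1)}=\rho J_{k+1}-(k+1)J_k\geq\left(\frac n2-1\right)J_k\geq0.
\]
As $\rho J_0\geq0$ as well, $\rho J_0$ is c.m. Hence so is the product
\[
\rho^{-p}\,\E{h(\vect{z})}=(2\pi)^{-n/2}\,\rho^{-(p-n/2+1)}\cdot\rho J_0(\rho).
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}
Assume $N=N^*$, as permitted by Section~\ref{sec:model}. Each inequality in \eqref{eq:m} has a positive right side, so if it holds at $\vect{x}$, it holds at $t\vect{x}$ for all $t\geq1$. Thus each $m_i$ is radially non-decreasing, and the functions
\[
h_1:=\sum_iw_i\min\{m_i,1\},\qquad h_2:=\sum_iw_i\max\{m_i-1,0\}
\]
both satisfy the hypotheses of Lemma~\ref{lem:scale} with $n=N^*$. Consequently, $f_l(\rho):=\rho^{-p}\,\E{h_l(\vect{z})}$ is c.m.\ for $l=1,2$. By \eqref{eq:Pe}, $f_1=\rho^{-p}\Pe$, which proves \eqref{eq:main} with $\fcm=f_1$.

Let $\nu_1$ and $\nu_2$ be the measures that Bernstein's theorem assigns to $f_1$ and $f_2$. Since $h_1+h_2=\sum_iw_im_i$, equation \eqref{eq:U} gives $f_1+f_2=\rho^{-p}U$. By \eqref{eq:muU} and the uniqueness of the measure,
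\[
\nu_1(\mathrm{d}u)+\nu_2(\mathrm{d}u)=\mu_U(u)\D u.
\]
Both measures are non-negative, so by the Radon--Nikodym theorem $\nu_1$ has a density $\mu$ with $0\leq\mu\leq\mu_U$. As $\mu_U$ vanishes on $[0,\dmin^2/8]$, so does $\mu$. This completes the proof.

\end{document}
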